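\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{Trace}

\title{An elementary proof of the analytic bounds\\ for unitary space time codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The six analytic bounds of Creignou and Diet for codes in $\U_n(\C)$ with large diversity sum or diversity product are derived from three explicit inner products, without harmonic analysis or Schur polynomials. Each bound is proved in its whole stated range, except that the third diversity sum bound requires $n\ge2$ (it is false for $n=1$).
\end{abstract}

\section{Introduction}

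Finite sets of unitary matrices serve as signal constellations for multiple antenna systems whose receiver does not know the channel \cite{HM}. Such a set $\V\subset\U_n(\C)$, with $|\V|\ge2$, is called a unitary space time code. Its diversity sum and its diversity product are
\[
\Sigma\V:=\frac1{2\sqrt n}\min_{x\ne y\in\V}\|x-y\|,\qquad
\Pi\V:=\frac12\min_{x\ne y\in\V}|\det(x-y)|^{1/n},
\]
where $\|M\|^2=\tr(MM^*)$. One asks how large $|\V|$ can be when either quantity is prescribed. Upper bounds have been obtained from spherical codes \cite{LX} and from volumes of balls \cite{HR}, \cite{PWTH}. Delsarte's linear programming method \cite{Del}, already available for spheres \cite{DGS} and Grassmann manifolds \cite{Bac}, was brought to this problem by Creignou and Diet \cite{CD}. Roy and Scott \cite{RS} used it for unitary codes with prescribed values of $|\tr(x^*y)|$.

The main theoretical result of \cite{CD} is a list of six closed form bounds, three for each diversity function \cite[Theorems 4.1 and 4.2]{CD}. The only derivation of this list that we know is the one sketched there. It decomposes $L^2(\U_n(\C))$ by the Peter--Weyl theorem and describes the irreducible characters by Schur polynomials. It then states that certain polynomials have non-negative expansions in these characters, and lists six test functions. The sign conditions on the test functions are left to the reader. For the diversity product they are inequalities in $n$ variables, and one of them fails in part of the range.

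We give a short and complete proof of these bounds. We keep the test functions of \cite{CD}, and simplify the reasons why they work. Their positivity comes from one observation: acting on real $2n\times2n$ matrices, the unitary group fixes a symmetric matrix and a skew-symmetric one. Their signs are found in the variables $1+\cos\theta_j$, where $e^{i\theta_j}$ are the eigenvalues of $xy^{-1}$. Five of the six signs are then immediate, and the last follows from the Cauchy--Schwarz inequality in the range where it is needed.

Section 2 recalls Delsarte's inequality, and Section 3 constructs the three functions to which we apply it. The bounds are stated and proved in Section 4. Section 5 compares them with earlier work, and shows that the hypothesis $n\ge2$, which we add to the third diversity sum bound, is necessary. The numerical bounds of \cite{CD} are not considered here.

\section{The linear programming method with Gram functions}

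A \emph{Gram function} on a set $X$ is a function $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ maps $X$ to a real Euclidean space. Non-negative multiples, sums and products of Gram functions are Gram functions: use $\sqrt\lambda\,\varphi$, $\varphi\oplus\psi$ and $\varphi\otimes\psi$. We need only the following form of Delsarte's inequality.

\begin{theorem}\label{LP}
Let $P=K+c$, where $K$ is a Gram function and $c\in\R$, and let $\V\subset X$ have $N\ge1$ elements. Suppose that $P(x,x)=D$ for $x\in\V$, and that $P(x,y)\le0$ for distinct $x,y\in\V$. Then $cN\le D$.
\end{theorem}

\begin{proof}
$\displaystyle cN^2\le cN^2+\Big\|\sum_{x\in\V}\varphi(x)\Big\|^2=\sum_{x,y\in\V}P(x,y)\le ND$.
\end{proof}

\section{The case of the unitary group}

For $x,y\in\U_n(\C)$, let $e^{i\theta_1},\dots,e^{i\theta_n}$ be the eigenvalues of $xy^{-1}$. We define three functions of the pair $(x,y)$:
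\[
t:=\sum_j\cos\theta_j,\qquad
Q_\pm:=t^2-\frac12\pm\frac12\sum_j\cos2\theta_j .
\]

\begin{proposition}\label{gram}
The functions $t$, $Q_+$ and $Q_-$ are Gram functions.
\end{proposition}

\begin{proof}
The function $t=\operatorname{Re}\tr(xy^*)$ is the real inner product of $x$ and $y$.

Now identify $\C^n$ with $\R^{2n}$. A unitary matrix becomes an orthogonal matrix $g$ that commutes with the skew-symmetric matrix $J$ of multiplication by $i$. The action $M\mapsto gMg^T$ on real $2n\times2n$ matrices is isometric and fixes $I$ and $J$. So it preserves the space $E_+$ of symmetric matrices orthogonal to $I$, and the space $E_-$ of skew-symmetric matrices orthogonal to $J$. Let $\rho_\pm(g)$ be its restriction to $E_\pm$.

On the space of all symmetric ($+$) or all skew-symmetric ($-$) matrices, the map $M\mapsto gMg^T$ has trace
\[
\frac12\sum_{k,l}(g_{kk}g_{ll}\pm g_{kl}g_{lk})=\frac12\big((\tr g)^2\pm\tr(g^2)\big).
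\]
Removing the fixed line lowers this trace by $1$. For $g=xy^{-1}$, the real matrices $g$ and $g^2$ have traces $2t$ and $2\sum_j\cos2\theta_j$. Hence
\[
2Q_\pm=\tr\rho_\pm(xy^{-1})=\tr\big(\rho_\pm(x)\rho_\pm(y)^T\big),
\]
which is the inner product of $\rho_\pm(x)$ and $\rho_\pm(y)$.
\end{proof}

To determine signs we use the variables
\[
w_j:=1+\cos\theta_j\in[0,2],\qquad A:=\sum_jw_j=n+t,\qquad B:=\sum_jw_j^2 .
\]
When $x=y$ we have $t=n$, $A=2n$ and $B=4n$. Since $B=\frac{3n}2+2t+\frac12\sum_j\cos2\theta_j$, the definition of $Q_\pm$ gives
\begin{equation}\label{id}
2t^2=Q_++Q_-+1,\qquad
A^2\pm B=Q_\pm+(n\pm1)\big(2t+n\pm\tfrac12\big).
\end{equation}
Every expansion in Section 4 is a substitution of \eqref{id}.

Finally, $\|x-y\|^2=2(n-t)$ and $|\det(x-y)|^2=2^n\prod_j(2-w_j)$. So any two distinct elements of a code $\V$ satisfy
\begin{align}
t&\le a, &&\text{where } a:=n\big(1-2(\Sigma\V)^2\big),\label{csum}\\
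\prod_j(2-w_j)&\ge p^n, &&\text{where } p:=2(\Pi\V)^2.\label{cprod}
\end{align}

\section{The analytic bounds}

The next two statements are Theorems 4.1 and 4.2 of \cite{CD}, with the condition $n\ge2$ added in \eqref{S3}. The right side of \eqref{S3} is read as $+\infty$ when its denominator vanishes.

\begin{theorem}\label{sum}
Every code $\V\subset\U_n(\C)$, with $\delta:=(\Sigma\V)^2$, satisfies
\begin{align}
|\V|&\le\frac{2\delta}{2\delta-1}
&&\text{if }\delta>\frac12,\label{S1}\\
|\V|&\le\frac{8n^2\delta}{4n^2\delta-(2n^2-1)}
&&\text{if }\delta>\frac{2n^2-1}{4n^2},\label{S2}\\
|\V|&\le\frac{16n^2\delta}{2n(2n-1)\delta-(2n^2-n-2)}
&&\text{if }\delta\ge\frac{2n^2-n-2}{2n(2n-1)},\ n\ge2.\label{S3}
\end{align}
\end{theorem}

\begin{theorem}\label{prod}
Every code $\V\subset\U_n(\C)$, with $p:=2(\Pi\V)^2$, satisfies
\begin{align}
|\V|&\le\frac{p}{p-1}
&&\text{if }p>1,\label{P1}\\
|\V|&\le\frac{4np}{2np-(2n-1)}
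&&\text{if }p>\frac{2n-1}{2n},\ n\ge3,\label{P2}\\
|\V|&\le\frac{p^3+p^2+4p}{p^3-\frac14}
&&\text{if }p\ge1,\ n=2.\label{P3}
\end{align}
\end{theorem}

Besides Theorem \ref{LP} and Proposition \ref{gram} we need one inequality, which is used only for \eqref{P2}.

\begin{lemma}\label{cs}
Let $n\ge3$ and $0<p\le\frac98$. If $w_1,\dots,w_n\in[0,2]$ satisfy $\prod_j(2-w_j)\ge p^n$, then
\[
A^2+B\le(n+1)(2-p)A .
\]
\end{lemma}

\begin{proof}
The logarithmic mean $L(z):=\int_0^12^uz^{1-u}\,du$ is positive and concave for $z>0$, and $L(z)\log(2/z)=2-z$. Put $\ell:=\log(2/p)>0$ and $\kappa:=\ell L'(p)$. Differentiating the last identity at $p$, and using the convexity of $u\mapsto(2/p)^u$, we get
\[
\kappa=\frac{L(p)}p-1=\int_0^1(2/p)^u\,du-1\ge\sqrt{2/p}-1\ge\frac13\ge\frac1n .
\]
Let $z_j:=2-w_j>0$. The hypothesis, and the tangent to $L$ at $p$, give respectively
\[
\sum_j\frac{w_j}{L(z_j)}=\sum_j\log\frac2{z_j}\le n\ell,
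\qquad
\ell L(z_j)\le(1+\kappa)(2-p)-\kappa w_j .
\]
By the Cauchy--Schwarz inequality,
\[
A^2\le\sum_j\frac{w_j}{L(z_j)}\,\sum_jw_jL(z_j)\le n\big((1+\kappa)(2-p)A-\kappa B\big).
\]
Thus $(2-p)A\ge(A^2/n+\kappa B)/(1+\kappa)$. Since $B\ge A^2/n$, this weighted average is non-decreasing in $\kappa$. At $\kappa=1/n$ it equals $(A^2+B)/(n+1)$.
\end{proof}

In both proofs below, $N=|\V|$, and $c$ and $D$ are as in Theorem \ref{LP}.

\begin{proof}[Proof of Theorem \ref{sum}]
As $w_j\ge0$, we have $A\ge0$ and $A^2-B\ge0$. By \eqref{csum}, each of the three functions $P$ below is therefore non-positive on pairs of distinct codewords. Note that $n-a=2n\delta$.

For \eqref{S1}, take $P=t-a$. Here $D=2n\delta$ and $c=n(2\delta-1)$.

For \eqref{S2}, take
\[
P=(t-a)A=\tfrac12(Q_++Q_-)+(n-a)t+c,\qquad c=\tfrac12-na .
\]
Here $D=4n^2\delta$ and $2c=4n^2\delta-(2n^2-1)$.

For \eqref{S3}, take
\[
P=(t-a)\frac{A^2-B}{n-1}
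=\frac{tQ_-+(n-1-a)Q_-}{n-1}+Q_++\big(n-\tfrac12-2a\big)t+c,
\]
with $c=1-(n-\frac12)a$. Here $D=8n^2\delta$, and $2c$ is the denominator in \eqref{S3}. We may assume $c>0$. Then $a<\frac2{2n-1}\le\frac23$, so the coefficients $n-1-a$ and $n-\frac12-2a$ are positive.

In each case $P-c$ is a Gram function, and Theorem \ref{LP} gives $N\le D/c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prod}]
By \eqref{cprod} and the arithmetic-geometric mean inequality, distinct codewords satisfy $n-t\ge np$. So Theorem \ref{LP} applies to $P=t+n(p-1)$ and gives
\begin{equation}\label{simplex}
p(N-1)\le N .
\end{equation}
This proves \eqref{P1}.

For \eqref{P2}, suppose first that $p\le\frac98$. By Lemma \ref{cs},
\begin{equation}\label{test}
P=\frac{A^2+B}{n+1}-(2-p)A=\frac{Q_+}{n+1}+pt+\big(n(p-1)+\tfrac12\big)
\end{equation}
is non-positive on pairs of distinct codewords. Since $D=2np$, Theorem \ref{LP} gives
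\begin{equation}\label{goal}
2np(N-2)\le(2n-1)N,
\end{equation}
which is \eqref{P2} rearranged. If $p>\frac98$, then \eqref{cprod} holds with $\frac98$ in place of $p$, and hence so does \eqref{goal}. This reads
\[
N\le\frac{18n}{n+4}=2n+2-\frac{2(n-2)^2}{n+4}.
\]
So $N\le2n+1$, or equivalently $2n(N-2)\le(2n-1)(N-1)$. Multiplying by $p$ and using \eqref{simplex}, we obtain \eqref{goal} for $p$ itself.

For \eqref{P3}, let $n=2$ and $p\ge1$. Using $2w_1w_2=A^2-B$, take
\[
P=(2t+p^2)\big(\tfrac t2+p\big)-w_1w_2
=\tfrac12Q_++\big(\tfrac{p^2}2+2p-1\big)t+\big(p^3-\tfrac14\big).
\]
For distinct codewords, \eqref{cprod} says that $2t+p^2\le w_1w_2$. Moreover $-2\le t\le2-2p$, so $0\le\frac t2+p\le1$. As $w_1w_2\ge0$, it follows that $P\le0$. The coefficient of $t$ is positive and $D=(4+p^2)(1+p)-4=p^3+p^2+4p$, so Theorem \ref{LP} gives \eqref{P3}.
\end{proof}

\section{Comparison with previous results}

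Nothing in this section is used in the proofs.

The functions $Q_+$ and $Q_-$ are twice the polynomials $Q_{[2]}$ and $Q_{[11]}$ of \cite[Lemma 4.3]{CD}, and Proposition \ref{gram} replaces their expansion in irreducible characters. The trace formula in its proof is the classical one for symmetric and exterior squares. The device of removing an invariant vector from a quadratic embedding underlies Welch's bound \cite{Wel} and the bounds of Conway, Hardin and Sloane \cite{CHS}. Here it is applied to both $I$ and $J$. The properties of the logarithmic mean used in Lemma \ref{cs} are classical \cite{Car}. That lemma refines the arithmetic-geometric mean inequality by a variance term, as do the inequalities of Cartwright and Field \cite{CF} and of Rodin \cite{Rod}.

The bounds \eqref{S1} and \eqref{S2} hold for all spherical codes in $\R^{2n^2}$. They are Rankin's simplex bound \cite{Ran} and Levenshtein's bound of degree two \cite{Lev}. The bound \eqref{P2} has the form of \eqref{S2} with the dimension $2n^2$ replaced by $2n$, and \eqref{test} explains why. Let $v$ be a uniformly random unit vector of $\C^n$ and let $\xi=\operatorname{Re}\langle xv,yv\rangle$. In an orthonormal eigenbasis of $y^{-1}x$ we have $1+\xi=\sum_jw_j|v_j|^2$, whose first two moments are $A/n$ and $(A^2+B)/(n(n+1))$. So \eqref{test} is $n$ times the mean of $(\xi+1)(\xi-1+p)$, which is Levenshtein's polynomial for the sphere of $\R^{2n}$.

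Two points in \cite{CD} need correction. First, \eqref{S3} is printed there with no condition on $n$, although its test function involves two eigenvalues. For $n=1$ the six sixth roots of unity have $\delta=\frac14$, and \eqref{S3} would read $6\le\frac83$.

Second, the test function proposed there for \eqref{P2} is a positive multiple of \eqref{test}, and it does not have the required sign for all $p$. The code $\{I,\operatorname{diag}(-1,-1,i)\}\subset\U_3(\C)$ has $p=4^{1/3}$ and $w=(0,0,1)$, so \eqref{test} takes the value $p-\frac32>0$. Large values of $p$ therefore need a separate argument, such as the one given above. The bound \eqref{P2} itself is correct as stated.

\section{Conclusions}

The analytic bounds of Creignou and Diet, with $n\ge2$ in \eqref{S3}, follow from the three Gram functions $t$, $Q_+$, $Q_-$ and the identities \eqref{id}. The proof uses no Haar measure, no Peter--Weyl theorem, no classification of characters and no Schur polynomials. The only delicate sign condition is settled by a tangent line and the Cauchy--Schwarz inequality.

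\begin{thebibliography}{99}

\bibitem{Bac} C. Bachoc, Linear programming bounds for codes in Grassmannian spaces, \emph{IEEE Trans. Inform. Theory} 52 (2006), 2111--2125.

\bibitem{Car} B. C. Carlson, The logarithmic mean, \emph{Amer. Math. Monthly} 79 (1972), 615--618.

\bibitem{CF} D. I. Cartwright, M. J. Field, A refinement of the arithmetic mean-geometric mean inequality, \emph{Proc. Amer. Math. Soc.} 71 (1978), 36--38.

\bibitem{CHS} J. H. Conway, R. H. Hardin, N. J. A. Sloane, Packing lines, planes, etc.: packings in Grassmannian spaces, \emph{Experiment. Math.} 5 (1996), 139--159.

\bibitem{CD} J. Creignou, H. Diet, Linear programming bounds for unitary space time codes, arXiv:0803.1227 (2008).

\bibitem{Del} P. Delsarte, An algebraic approach to the association schemes of coding theory, \emph{Philips Res. Rep. Suppl.} 10 (1973).

\bibitem{DGS} P. Delsarte, J. M. Goethals, J. J. Seidel, Spherical codes and designs, \emph{Geom. Dedicata} 6 (1977), 363--388.

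\bibitem{HR} G. Han, J. Rosenthal, Unitary space-time constellation analysis: an upper bound for the diversity, \emph{IEEE Trans. Inform. Theory} 52 (2006), 4713--4721.

\bibitem{HM} B. M. Hochwald, T. L. Marzetta, Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading, \emph{IEEE Trans. Inform. Theory} 46 (2000), 543--564.

\bibitem{Lev} V. I. Levenshtein, Universal bounds for codes and designs, in \emph{Handbook of Coding Theory}, Elsevier, 1998, 499--648.

\bibitem{LX} X.-B. Liang, X.-G. Xia, Unitary signal constellations for differential space-time modulation with two transmit antennas: parametric codes, optimal designs, and bounds, \emph{IEEE Trans. Inform. Theory} 48 (2002), 2291--2322.

\bibitem{PWTH} R.-A. Pitaval, L. Wei, O. Tirkkonen, C. Hollanti, Density of spherically-embedded Stiefel and Grassmann codes, arXiv:1607.03132 (2016).

\bibitem{Ran} R. A. Rankin, The closest packing of spherical caps in $n$ dimensions, \emph{Proc. Glasgow Math. Assoc.} 2 (1955), 139--144.

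\bibitem{Rod} B. Rodin, Variance and the inequality of arithmetic and geometric means, arXiv:1409.0162 (2014).

\bibitem{RS} A. Roy, A. J. Scott, Unitary designs and codes, arXiv:0809.3813 (2008).

\bibitem{Wel} L. R. Welch, Lower bounds on the maximum cross correlation of signals, \emph{IEEE Trans. Inform. Theory} 20 (1974), 397--399.

\end{thebibliography}

\end{document}
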